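\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[left=2cm,right=2cm,top=2.8cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\imi}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\heading}[1]{\medskip\noindent\textbf{\textit{#1.}}\ }

\begin{document}

\title[Speed of convergence to quasi-stationarity: a short proof]{A short proof of the Palmowski--Vlasiou theorem\\ on the speed of convergence to quasi-stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the stationary workload of a L\'evy-driven queue, conditioned on a long busy period, approaches its quasi-stationary limit at speed $1/t$. The input is spectrally one-sided and its Laplace exponent has a strictly negative interior minimum. It satisfies either the analyticity assumption of Palmowski and Vlasiou or Cram\'er's condition, which that assumption implies. The expansion holds uniformly for Laplace transforms and for distribution functions, and the signed measure in its $1/t$ term is explicit.
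\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be a spectrally one-sided L\'evy process with $\EE X(1)<0$. The fluid queue with netput $X$ has workload
\[
Q(t)=Q(0)+X(t)-\min\Big\{0,\ \inf_{s\le t}\big(Q(0)+X(s)\big)\Big\},
\]
and its stationary law $\pi$ is the law of $\sup_{t\ge0}X(t)$. Under $\PP_\pi$, the initial workload has law $\pi$ and is independent of $X$. With $T=\inf\{t\ge0: Q(t)=0\}$, put
\[
\mu_t(dx,dy)=\PP_\pi(Q(0)\in dx,\ Q(t)\in dy\mid T>t).
\]
The weak limit $\mu$ of $\mu_t$, when it exists, is called the Yaglom limit or the \emph{quasi-stationary distribution}.

Such limits go back to Yaglom's work on branching processes \cite{Yaglom}. They were found for the $M/G/1$ workload by E.~Kyprianou \cite{EK}, for random walks by Iglehart \cite{Iglehart}, for Brownian motion with drift by Mart\'inez and San Mart\'in \cite{MSM}, and for light-tailed L\'evy processes by A.~Kyprianou and Palmowski \cite{KP}. The bivariate limit $\mu$ is due to Mandjes, Palmowski and Rolski \cite{MPR}. The speed $1/t$ was observed in an explicitly solvable setting by Polak and Rolski \cite{PR}, and O\c{c}afrain \cite{Ocafrain} obtained it for Brownian motion with drift and a large class of initial laws. For related expansions for random walks, see \cite{DTW,Tarasov}.

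Under their assumptions (SN) or (SP), recalled in Section~\ref{prel}, Palmowski and Vlasiou \cite[Theorem~7]{PV} showed that
\begin{equation}\label{speed}
\lim_{t\to\infty}t\,(\mu_t-\mu)=\xi
\end{equation}
in the sense of Laplace transforms, and they gave a formula for the transform of the \emph{second-order quasi-stationary measure} $\xi$. Their proof starts from two double transforms that are derived in \cite{MPR} by Wiener--Hopf factorization. These have to be continued to a sector and shown to vanish at infinity there. The Laplace exponent $\psi$ is then inverted as a series in half-integer powers, the series is substituted into each transform, and a Tauberian-type theorem \cite[Theorem~37.1]{Doetsch} is applied.

The proof given here works with the argument of $\psi$ as the variable, so there is no series to invert. The key observation is that $\psi$ is injective on the whole half-plane to the right of its minimum point $\theta$. One residue then gives the exact formula
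\begin{equation}\label{exact}
\EE_\pi\big[e^{-\alpha Q(0)-\beta Q(t)},\,T>t\big]
=-\frac1{2\pi\imi\,t}\int_{\theta-\imi\infty}^{\theta+\imi\infty}e^{t\psi(w)}\Lambda'(w)\,dw,
\end{equation}
where $\Lambda$ is an explicit quotient that is analytic at $\theta$. Two integrations by parts give \eqref{speed}. Both one-sided cases are treated at once, with no Tauberian theorem and no result of \cite{MPR} or \cite{PV}. The assumption of analyticity in a sector is used only to deduce Cram\'er's condition. We also obtain an error term of order $t^{-2}$ for the transforms, an explicit form of the measure $\xi$, and \eqref{speed} for distribution functions. The formula for $\xi$ in \cite{PV} needs a constant factor; see Remark~\ref{compare}.

Several of the ideas are classical. Passing to the argument of $\psi$ in an inversion integral and then using a saddle point is how Cox and Smith \cite{CS} treat the $M/G/1$ busy-period density; see also \cite{ACW,Blanc}. The injectivity proof is the Noshiro--Warschawski argument \cite[Chapter~2]{Duren}. Identity \eqref{master} below is the master formula of \cite{MPR}, which we rederive by the usual strong Markov computation of a killed resolvent.

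Section~\ref{prel} contains the assumptions and some elementary estimates. The main results are in Section~\ref{main}, and the expansion on which they rest is proved in Section~\ref{mainstep}. Section~\ref{examples} revisits the two examples of \cite{PV}.

\section{Preliminaries}\label{prel}

Put $Y=X$ if $X$ is spectrally negative (the \emph{negative case}) and $Y=-X$ if $X$ is spectrally positive (the \emph{positive case}). Thus $Y$ has no positive jumps. Define $\psi$ by $\EE e^{wY(t)}=e^{t\psi(w)}$, and let $\Phi(q)$ be the largest real root of $\psi(w)=q$. The letters $C$ and $\delta$ denote positive constants that depend only on the law of $X$ and may change from line to line.

\heading{Assumptions}
The following is assumed throughout.
\begin{itemize}
\item[\textbf{(A)}] $\psi$ is finite on a half-line $(\theta_0,\infty)$ and attains a strictly negative minimum $\zeta=\psi(\theta)$ at some $\theta>\theta_0$.
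\end{itemize}
Then $0<\theta<\Phi(0)$ in the negative case, and $\theta<\Phi(0)=0$ in the positive case. We write $\psi_j=\psi^{(j)}(\theta)$, so that $\psi_1=0<\psi_2$, and we put $\rho(u)=\zeta-\Re\psi(\theta+\imi u)\ge0$. Consider two further conditions.
\begin{itemize}
\item[\textbf{(S)}] For some $\phi\in(\pi/2,\pi]$, the function $\Phi$ extends analytically from $(\zeta,0)$ to
\[
\mathcal G=\{q\in\mathbb C:\ \Re q<0,\ q\ne\zeta,\ |\arg(q-\zeta)|<\phi\}.
\]
\item[\textbf{(Cr)}] $\liminf_{|u|\to\infty}\rho(u)>0$.
\end{itemize}
Together, (A) and (S) are assumption (SN) of \cite{PV} in the negative case and assumption (SP) in the positive case; there $\theta,\zeta$ are called $\vartheta^*,\zeta^*$. Condition (Cr) is Cram\'er's condition for the exponentially tilted law of $Y(1)$.

\heading{Standard facts}
We use three textbook facts; see \cite[Chapters~3, 4 and~8]{book}.
\begin{itemize}
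\item[(F1)] For $x\ge0$ let $\tau_x=\inf\{t\ge0:Y(t)\ge x\}$. Then $Y(\tau_x)=x$ if $\tau_x<\infty$, and $\EE e^{-\psi(c)\tau_x}=e^{-cx}$ for $c>\Phi(0)$.
\item[(F2)] In the negative case, $\pi$ is exponential with rate $\Phi(0)$. In the positive case, $\int e^{-wx}\pi(dx)=\psi'(0)w/\psi(w)$ for $w>0$.
\item[(F3)] There is a function $W\ge0$ with $\int_0^\infty e^{-by}W(y)\,dy=1/(\psi(b)-\zeta)$ for $\Re b>\theta$. Namely, $e^{-\theta y}W(y)$ is the scale function of the process with exponent $\psi(\theta+\cdot)-\zeta$.
\end{itemize}

\heading{The Laplace exponent}
Fix $r>0$ with $\theta-2r>\theta_0$, so small that on the disc $|w-\theta|\le2r$ we have $|\psi-\zeta|\le|\zeta|/2$ and $\psi'$ vanishes only at $\theta$. Since $\psi(0)=0$, this forces $2r<|\theta|$. Put
\[
D=\{w:|w-\theta|<r\},\qquad H=\{w:\Re w>\theta\},\qquad \kappa(x)=\frac{\psi(x)-\zeta}{x-\theta}\quad(x>\theta).
\]
By convexity, $\kappa$ is positive and increasing.

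\begin{lemma}\label{ineq}
Under {\rm(A)}, for $b\in H$ and real $u$,
\begin{align}
|\psi(b)-\psi(w)|&\ge\kappa(\Re b)\,|b-w|,\qquad |\psi'(w)|\le\psi_2|w-\theta| &&(w\in\overline H),\label{inj}\\
|\psi'(w+\imi u)-\psi'(w)|^2&\le C\rho(u) &&(w\in D),\label{shift}\\
|u\,\psi'(\theta+\imi u)|&\le C\,|\psi(\theta+\imi u)|.\label{logder}
\end{align}
\end{lemma}

\begin{proof}
Centred at $\theta$, the L\'evy--Khintchine formula reads
$\psi(\theta+h)=\zeta+\frac12\sigma^2h^2+\int(e^{-hz}-1+hz)\,\Pi(dz)$
for some $\sigma\ge0$ and some measure $\Pi$ on $(0,\infty)$. Hence
\begin{equation}\label{LK}
\psi'(\theta+h)=\sigma^2h+\int z(1-e^{-hz})\,\Pi(dz),\qquad
2\rho(u)=\sigma^2u^2+\int|1-e^{-\imi uz}|^2\,\Pi(dz).
\end{equation}
On $\overline H$ this gives $|\psi'(w)|\le\psi_2|w-\theta|$ and $\Re\psi'(w)\ge\psi'(\Re w)$. So \eqref{inj} follows from
\[
\Re\frac{\psi(b)-\psi(w)}{b-w}=\int_0^1\Re\psi'(w+s(b-w))\,ds\ge\int_0^1\psi'(\theta+s(\Re b-\theta))\,ds=\kappa(\Re b).
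\]
The Cauchy--Schwarz inequality and \eqref{LK} give \eqref{shift} with $C=2\psi''(\theta-2r)$. Finally, $v|1-e^{-\imi v}|\le C(1-\cos v+v-\sin v)$ for $v\ge0$. Taking $v=|u|z$ and integrating, we bound the left side of \eqref{logder} by $C(\rho(u)+|\Im\psi(\theta+\imi u)|)$. This suffices, because $\rho(u)\le-\Re\psi(\theta+\imi u)$.
\end{proof}

By \eqref{LK} and the Riemann--Lebesgue lemma, (Cr) holds whenever $X$ has a Gaussian part or its jump measure has a nonzero absolutely continuous part. The next lemma is the only place where (S) is used.

\begin{lemma}\label{cramer}
Under {\rm(A)}, condition {\rm(S)} implies {\rm(Cr)}, and {\rm(Cr)} implies that $\rho(u)\ge\delta\min(u^2,1)$.
\end{lemma}

\begin{proof}
Assume (S). By \eqref{inj}, $\psi$ is injective on $H$ and tends to infinity with $w$ in $\overline H$. It maps $\partial H$ into $\{\Re q\le\zeta\}$. So $\psi(H)$ meets the half-plane $\{\Re q>\zeta\}$ in a nonempty, open and relatively closed set, and hence contains it. By the identity theorem, $\Phi(\psi(w))=w$ whenever $w\in H$ and $\zeta<\Re\psi(w)<0$.

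Suppose that $|u_n|\to\infty$ and $\rho(u_n)\to0$. Put $v_n=\Im\psi(\theta+\imi u_n)$, so that $|v_n|\to\infty$. By \eqref{shift}, the functions $g_n(w)=\psi(w+\imi u_n)-\imi v_n$ converge to $\psi$ uniformly on $D$. For large $n$, the set $g_n(D)+\imi v_n$ therefore lies in the open disc with centre $\zeta+\imi v_n$ and radius $|\zeta|$, which lies in $\mathcal G$. For large $n$, the identity $\Phi(g_n(w)+\imi v_n)=w+\imi u_n$ holds near $w=\theta+r/2$, and hence on all of $D$. Thus $g_n'$ has no zero in $D$. This contradicts Hurwitz's theorem, since the limit $\psi'$ has a simple zero at $\theta$.

For the second claim, note that $\rho$ is continuous and $\rho(u)\sim\psi_2u^2/2$ as $u\to0$. Under (Cr) it has no zero $u\ne0$, because by \eqref{LK} every integer multiple of a zero is a zero.
\end{proof}

\heading{The initial distribution}
On $[0,\infty)$, let $m=\pi$ in the positive case and $m(dx)=\Phi(0)\,dx$ in the negative case. By (F2), the transform $M(w)=\int e^{-wx}m(dx)$ is
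\begin{equation}\label{M}
M(w)=\frac{\psi'(0)\,w}{\psi(w)}\quad\text{(positive case)},\qquad M(w)=\frac{\Phi(0)}{w}\quad\text{(negative case)}.
\end{equation}

\begin{lemma}\label{initial}
Under {\rm(A)}, the integral $M(w)$ converges for $\Re w>\theta-2r$, and the measure $xe^{-\theta x}m(dx)$ has a square-integrable density.
\end{lemma}

\begin{proof}
The negative case is clear, since $\theta>2r$. In the positive case, $e^{(\theta-2r)Y(t)}$ is a supermartingale, so $\pi(x,\infty)\le e^{(\theta-2r)x}$. This proves the convergence, and \eqref{M} extends analytically. On the line $\Re w=\theta$, \eqref{logder} and then \eqref{inj} with $b=0$ give $M'(w)=O(1/|\psi(w)|)=O(1/|w|)$. Plancherel's theorem now applies.
\end{proof}

\heading{Asymptotic expansions}
We need the following form of Laplace's method. For $B$ bounded and analytic on $D$, put
\[
N_t(B)=\frac1{2\pi\imi}\int_{\theta-\imi r/2}^{\theta+\imi r/2}e^{t(\psi(w)-\zeta)}B(w)\,dw,\qquad n_t=N_t(1).
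\]

\begin{lemma}\label{laplace}
Under {\rm(A)} and {\rm(Cr)}, as $t\to\infty$ we have $n_t\sim(2\pi\psi_2t)^{-1/2}$ and
\[
N_t(B)=n_t\Big(B(\theta)-\frac{\psi_2B''(\theta)-\psi_3B'(\theta)}{2\psi_2^2\,t}+O\big(t^{-2}\sup\nolimits_D|B|\big)\Big).
\]
\end{lemma}

\begin{proof}
For $n_t$, substitute $w=\theta+\imi v/\sqrt t$ and use Lemma~\ref{cramer} and dominated convergence. Now let $|B|\le1$. The function $KB=\big((B-B(\theta))/\psi'\big)'$ is analytic on $D$, and Taylor's formula gives $KB(\theta)=(\psi_2B''(\theta)-\psi_3B'(\theta))/(2\psi_2^2)$. Integration by parts yields
\[
N_t(B)=B(\theta)\,n_t-t^{-1}N_t(KB)+O(e^{-\delta t}).
\]
Apply this again to $KB$, and note that $N_t(K^2B)=O(t^{-1/2})$ by Lemma~\ref{cramer}. By Cauchy's estimates, the constants do not depend on $B$.
\end{proof}

\section{Main results}\label{main}

From now on $\alpha,\beta$ are complex numbers with nonnegative real parts. A tilde denotes the Laplace transform, as in $\tilde\mu(\alpha,\beta)=\iint e^{-\alpha x-\beta y}\mu(dx,dy)$. Put
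\[
(a,b)=\begin{cases}(\alpha,\ \beta)&\text{in the positive case},\\ (\beta,\ \alpha+\Phi(0))&\text{in the negative case},\end{cases}
\qquad \Delta=\psi(b)-\zeta,
\]
and define
\[
F_0(\alpha,\beta)=-\frac{M'(a+\theta)}{\Delta},\qquad
F_1(\alpha,\beta)=\frac{\psi_2M'''(a+\theta)-\psi_3M''(a+\theta)}{2\psi_2^2\,\Delta}+\frac{3M'(a+\theta)}{2\Delta^2}.
\]
In both cases $\Re b\ge\Phi(0)$, so $|\Delta|\ge|\zeta|$ by \eqref{inj}. Hence $F_0$ and $F_1$ are bounded. Also $F_0(0,0)>0$ by \eqref{M}. Finally, let
\[
f(t)=\EE_\pi\big[e^{-\alpha Q(0)-\beta Q(t)},\,T>t\big],\qquad L(q)=\int_0^\infty e^{-qt}f(t)\,dt.
\]

\begin{proposition}\label{expansion}
Assume {\rm(A)} and {\rm(Cr)}.

{\rm(i)} As $t\to\infty$, uniformly in $\alpha$ and $\beta$,
\[
f(t)=\frac{n_te^{\zeta t}}{t}\Big(F_0(\alpha,\beta)+\frac{F_1(\alpha,\beta)}t+O(t^{-2})\Big).
\]

{\rm(ii)} For $q>\zeta$ close to $\zeta$ there is an expansion $L(q)=\sum_{j\ge0}C_j(\alpha,\beta)(q-\zeta)^{j/2}$. Its coefficients satisfy $F_0=-kC_1$ and $F_1=k'C_1+\frac32kC_3$, where $k>0$ and $k'$ do not depend on $\alpha,\beta$.
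\end{proposition}

Part (ii) serves only to express the result through the coefficients $C_j$ used in \cite{PV}.

\begin{theorem}\label{mainresult}
Let $X$ be spectrally one-sided with $\EE X(1)<0$. Assume {\rm(A)} and either {\rm(S)} or {\rm(Cr)}; this covers {\rm(SN)} and {\rm(SP)}. Then there are a probability measure $\mu$ and a finite nonzero signed measure $\xi$ on $[0,\infty)^2$, both absolutely continuous, such that
\begin{equation}\label{result}
\tilde\mu_t(\alpha,\beta)=\tilde\mu(\alpha,\beta)+\frac{\tilde\xi(\alpha,\beta)}t+O(t^{-2})\qquad(t\to\infty),
\end{equation}
uniformly in $\Re\alpha,\Re\beta\ge0$. Their transforms are
\begin{equation}\label{transforms}
\tilde\mu=\frac{F_0}{F_0(0,0)},\qquad
\tilde\xi=\frac{F_1-\tilde\mu\,F_1(0,0)}{F_0(0,0)}=-\frac{3}{2C_1(0,0)}\big(C_3-\tilde\mu\,C_3(0,0)\big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{cramer}, (Cr) holds. Dividing the expansion in Proposition~\ref{expansion}(i) by its value at $\alpha=\beta=0$ gives \eqref{result} with the functions in \eqref{transforms}. The last equality in \eqref{transforms} follows from part (ii).

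By Lemma~\ref{initial} and (F3), $F_0$ and $F_1$ are the transforms of the finite, absolutely continuous measures
\begin{equation}\label{measures}
\begin{gathered}
W(y)\,xe^{-\theta x-\Phi(0)y}\,m(dx)\,dy,\\
-\Big(\frac{\psi_2x^2+\psi_3x}{2\psi_2^2}\,W(y)+\frac32\,(W*W)(y)\Big)\,xe^{-\theta x-\Phi(0)y}\,m(dx)\,dy,
\end{gathered}
\end{equation}
with the two coordinates interchanged in the negative case. So $\mu$ and $\xi$ exist, as the linear combinations of these measures prescribed by \eqref{transforms}. For $a=0$ and real $b$, the ratio $F_1/F_0$ equals a constant minus $3/(2(\psi(b)-\zeta))$. It is thus not constant, and so $\xi\ne0$.
\end{proof}

Because \eqref{result} is uniform, a standard smoothing argument gives the following supplement.

\begin{corollary}\label{kolmogorov}
Under the assumptions of Theorem~\ref{mainresult}, $t(\mu_t(R)-\mu(R))\to\xi(R)$ uniformly over the rectangles $R=[0,x]\times[0,y]$. In particular, $t\sup_R|\mu_t(R)-\mu(R)|$ has a finite, strictly positive limit.
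\end{corollary}

\begin{proof}
By \eqref{measures}, Lemma~\ref{initial} and (F3), $\mu$ has exponentially small tails. Its density is square-integrable, by Lemma~\ref{initial} and because $1/\Delta=O(1/|b|)$ by \eqref{inj}.

First let $x,y\le t$, and put $\varepsilon=t^{-5}$. Let $h_x^\pm$ be the indicator of $[-1,x\pm\varepsilon]$ convolved with the uniform density on $[-\varepsilon,\varepsilon]$. Its Fourier transform is bounded by $\min\{t+2,\,2/|u|,\,2/(\varepsilon u^2)\}$, and so has $L^1$ norm $O(\log t)$. For $h^\pm=h_x^\pm\otimes h_y^\pm$, Fourier inversion and \eqref{result} give
\[
t\int h^\pm\,d(\mu_t-\mu)=\int h^\pm\,d\xi+O(t^{-1}\log^2t).
\]
On the quadrant, $h^-\le\mathbf 1_R\le h^+$, with equality outside a set of area $O(t^{-4})$. Uniformly in $R$, this set has $\mu$-measure $O(t^{-2})$ and $|\xi|$-measure $o(1)$. This proves the claim for $x,y\le t$. Since $\xi$ has total mass $0$, the case $x=y=t$ shows that $\mu_t$, like $\mu$, gives mass $o(1/t)$ to the complement of $[0,t]^2$. The claim for all $x,y$ follows.
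\end{proof}

\begin{remark}\label{compare}
In the arXiv text of \cite{PV}, \eqref{speed} is written with an absolute value. What is computed there is the signed limit of the Laplace transforms, and the resulting $\xi$ has total mass $0$. That is the statement proved in Theorem~\ref{mainresult}; we make no claim about total variation. The formula for $\tilde\xi$ in \cite{PV} lacks the factor $-3/(2C_1(0,0))$, in which $-3/2=\Gamma(-1/2)/\Gamma(-3/2)$. Example~\ref{BM} confirms this factor independently. The coefficients $C_j$ are defined here by the expansion of $L$, and we do not rely on the closed forms listed for them in \cite{PV}.
\end{remark}

\section{Proof of Proposition \ref{expansion}}\label{mainstep}

\heading{The transform in time}
In both cases,
\begin{equation}\label{unified}
f(t)=\int e^{-ax}\,\EE\big[e^{-b(x-Y(t))},\,\tau_x>t\big]\,m(dx).
\end{equation}
In the positive case this is conditioning on $Q(0)=x$. In the negative case, (F2) gives
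\[
f(t)=\Phi(0)\,\EE\int e^{-bz-a(z+Y(t))}\,\mathbf 1\Big\{z+\inf_{s\le t}Y(s)>0\Big\}\,dz.
\]
Substitute $x=z+Y(t)$. By time reversal, $(Y(t),\,Y(t)-\inf_{s\le t}Y(s))$ has the law of $(Y(t),\,\sup_{s\le t}Y(s))$, and \eqref{unified} follows.

Let $c>\Re b$ be real. Write the integral over $[0,\tau_x)$ as the integral over $[0,\infty)$ minus that over $[\tau_x,\infty)$. The strong Markov property and (F1) give
\[
\EE\int_0^{\tau_x}e^{-\psi(c)t-b(x-Y(t))}\,dt=\frac{e^{-bx}-e^{-cx}}{\psi(c)-\psi(b)}.
\]
Integrating against $e^{-ax}m(dx)$, we obtain
\begin{equation}\label{master}
L(\psi(c))=\Lambda(c),\qquad\text{where}\quad\Lambda(w)=\frac{M(a+w)-M(a+b)}{\psi(b)-\psi(w)}.
\end{equation}

\heading{The exact formula}
By Lemma~\ref{initial}, $M$ and $M'$ are bounded on $\Re w\ge\theta-r$. By \eqref{inj}, $\Lambda$ is therefore analytic in a neighbourhood of $\overline H$, the singularity at $b$ being removable, and
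\[
|\Lambda'(w)|\le C\,\frac{|M'(a+w)|}{|b-w|}+C\,\frac{|\psi'(w)|}{|b-w|^2}\qquad(w\in\overline H,\ w\ne b).
\]
In particular, $\Lambda'(w)=O(1/|w|)$ at infinity in $\overline H$ for fixed $a,b$. On the line $w=\theta+\imi u$, the functions $1/(b-w)$ and $M'(a+w)$ have $L^2$ norms bounded uniformly in $a,b$; for the second, use Lemma~\ref{initial} and Plancherel's theorem. Moreover, $|\psi'(\theta+\imi u)|e^{-t\rho(u)}\le Ct^{-1/2}$ by \eqref{shift} at $w=\theta$. Hence
\begin{equation}\label{L1}
\int_{\mathbb R}e^{-t\rho(u)}|\Lambda'(\theta+\imi u)|\,du\le C(1+t^{-1/2})\qquad(t>0).
\end{equation}
So $g(t)=-\frac1{2\pi\imi}\int_{\theta-\imi\infty}^{\theta+\imi\infty}e^{t\psi(w)}\Lambda'(w)\,dw$ is continuous for $t>0$, and Fubini's theorem gives the first equality in
\[
\int_0^\infty e^{-\psi(c)t}g(t)\,dt
=\frac1{2\pi\imi}\int_{\theta-\imi\infty}^{\theta+\imi\infty}\frac{\Lambda'(w)\,dw}{\psi(w)-\psi(c)}
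=-\frac{\Lambda'(c)}{\psi'(c)}
=\int_0^\infty e^{-\psi(c)t}\,tf(t)\,dt.
\]
For the second equality, close the contour to the right: by \eqref{inj}, the integrand is $O(|w|^{-2})$ and its denominator has only the simple zero $w=c$. The third equality is the derivative of \eqref{master}. Since $f$ is right-continuous, uniqueness of Laplace transforms gives $tf(t)=g(t)$ for all $t>0$. This is \eqref{exact}.

\heading{The expansion}
By Lemma~\ref{cramer} and \eqref{L1} at $t=1$, the range $|\Im w|>r/2$ contributes $O(e^{(\zeta-\delta)t})$ to $g(t)$. On $D$ we have $|\psi(b)-\psi(w)|\ge|\Delta|-|\zeta|/2\ge|\zeta|/2$, so $\Lambda'$ is analytic and bounded there, uniformly in $a,b$. Lemma~\ref{laplace} with $B=-\Lambda'$ gives
\begin{equation}\label{functionals}
te^{-\zeta t}f(t)=n_t\Big(-\Lambda'(\theta)+\frac{\psi_2\Lambda'''(\theta)-\psi_3\Lambda''(\theta)}{2\psi_2^2\,t}+O(t^{-2})\Big).
\end{equation}
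Write $M_j=M^{(j)}(a+\theta)$ and $J=M(a+\theta)-M(a+b)$. As $\psi'(\theta)=0$, the product rule gives
\[
\Lambda'(\theta)=\frac{M_1}\Delta,\qquad
\Lambda''(\theta)=\frac{M_2}\Delta+\frac{\psi_2J}{\Delta^2},\qquad
\Lambda'''(\theta)=\frac{M_3}\Delta+\frac{3\psi_2M_1+\psi_3J}{\Delta^2}.
\]
The terms containing $J$ cancel in \eqref{functionals}, and the two coefficients there are $F_0$ and $F_1$. This proves (i).

By (i), $L$ is analytic for $q>\zeta$, so \eqref{master} holds for all $c>\theta$. Take $z=(\psi(w)-\zeta)^{1/2}$ as a local coordinate at $\theta$, with $z'(\theta)=k=(\psi_2/2)^{1/2}$. The Taylor series $\Lambda=\sum_jC_jz^j$ is the expansion in (ii). The two coefficients in \eqref{functionals} are linear in $\Lambda$, and both vanish when $\Lambda$ is replaced by $z^j$ with $j\notin\{1,3\}$. For $z^3$ they equal $0$ and $3k/2$. For $z$ they equal $-k$ and a constant $k'$ that depends only on $\psi$. This proves (ii). \qed

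\section{Examples}\label{examples}

\begin{example}[The $M/E(2,\nu)/1$ queue]
Take unit service speed, arrival rate $\lambda$ and Erlang$(2,\nu)$ service times, with $0<2\lambda<\nu$. Then $\psi(w)=w-\lambda+\lambda\nu^2/(w+\nu)^2$. With $\gamma=(2\lambda\nu^2)^{1/3}$, condition (A) holds with $\theta=\gamma-\nu$, and $\psi_2=3/\gamma$, $\psi_3=-12/\gamma^2$. Condition (Cr) holds because the service times have a density. Here
\[
M(w)=\frac{(1-2\lambda/\nu)(w+\nu)^2}{(w+\nu)^2-\lambda(w+2\nu)},\qquad
\Delta=\frac{(\beta+\nu-\gamma)^2(2\beta+2\nu+\gamma)}{2(\beta+\nu)^2}.
\]
With $M_j=M^{(j)}(\alpha+\gamma-\nu)$, the transforms of $\mu$ and $\xi$ are given by \eqref{transforms} and
\[
F_0=-\frac{M_1}\Delta,\qquad F_1=\frac{\gamma M_3+4M_2}{6\Delta}+\frac{3M_1}{2\Delta^2}.
\]
\end{example}

\begin{example}[Linear Brownian motion]\label{BM}
Let $X$ be a Brownian motion with unit variance and drift $-1$, treated as the positive case. Then $\psi(w)=w+w^2/2$, $\theta=-1$, $m(dx)=2e^{-2x}dx$, $W(y)=2ye^{-y}$ and $(W*W)(y)=\frac23y^3e^{-y}$. Formulas \eqref{transforms} and \eqref{measures} give
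\[
\mu(dx,dy)=xy\,e^{-x-y}\,dx\,dy,\qquad \xi(dx,dy)=\Big(6-\frac{x^2+y^2}2\Big)\mu(dx,dy).
\]
This can be checked directly. By the reflection principle, the density of $\mu_t$ is proportional to
\[
t\,e^{-x-y}e^{-(x^2+y^2)/(2t)}\sinh(xy/t)=xy\,e^{-x-y}\Big(1-\frac{x^2+y^2}{2t}+O\Big(\frac{(x+y)^4}{t^2}\Big)\Big).
\]
The integral of this function is $1-6/t+O(t^{-2})$, and normalizing gives the same $\xi$. It equals $-3/2$ times the measure displayed in \cite[Example~2]{PV}, where the division by $C_1(0,0)$ has already been made.
\end{example}

\end{document}
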